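# Almost Everywhere Lipschitz Continuity of Minimal Time Functions with Strong Drift: A Criterion and a Smooth Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimal time functions in a Banach space for a constant velocity set that is closed, bounded and convex, has interior points, and omits the origin. In separable spaces, we show that these functions are locally Lipschitz Gauss almost everywhere in the interior of their domain outside the target, for all closed targets, exactly when the Minkowski functional is uniformly steep. This holds for all translates of the unit ball that omit the origin exactly when the norm is uniformly Gâteaux differentiable. Ordinary smoothness, which suffices in finite dimension, does not even give one point of local Lipschitz continuity outside the target. We construct a strictly convex $C^1$ norm on $\ell_2$, arbitrarily close to the usual one, for which a translate of the ball has an everywhere attained minimal time function whose discontinuities are dense outside the target.

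*Keywords:* Minimal time function, Lipschitz continuity, uniformly Gâteaux differentiable norm, Gauss null set.

*2020 Mathematics Subject Classification:* 49J52, 46B20, 49N60.

## 1. Introduction

Hantoute and Zakaryan [8] studied the Clarke subdifferential of the minimal time function

$$T(x):=\inf\{t\ge 0:(x+tF)\cap\Omega\ne\emptyset\}$$

of a closed target $\Omega$ in a Banach space $X$. Their method needs $T$ to be Lipschitz near the reference point, which is automatic if $F$ is convex and $0\in\operatorname{int}F$. For $0\notin\operatorname{int}F\neq\emptyset$, they introduce a set $\mathscr L_F(\Omega)$, nonempty when $\Omega$ is bounded, on which $T$ is locally Lipschitz provided the Minkowski functional of $F$ is Lipschitz on its domain [8, Lemma 4.14, Proposition 4.16]. They do not estimate the size of the set of Lipschitz points.

Subgradient formulas without interiority assumptions appear in [10], and criteria for Lipschitz continuity in [11, 12]. In $\mathbb R^n$, the size of the non-Lipschitz set has been estimated for various control systems under smoothness or controllability assumptions [1, 5, 6]. We know of no such estimate for arbitrary closed targets in infinite dimension.

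Here $F$ is a bounded convex body with $0\notin F$. The model case is $F=w+\mathbb B$ with $\|w\|>1$, which describes a current faster than the vehicle. We first prove a dichotomy that holds in every Banach space. If the Minkowski functional is *uniformly steep*, the non-Lipschitz points in the interior of the domain and outside the target form a null set on every line directed by an interior velocity. Otherwise they can cover any prescribed compact set. For balls, this characterizes uniformly Gâteaux differentiable norms, whose role for distance functions goes back to Zajíček [13].

Next we ask only that the Lipschitz points be dense. For reflexive $X$ and $F$ with the Kadec–Klee property, pointwise steepness is necessary and sufficient. The Lipschitz hypothesis of [8] always falls on the unfavourable side: for our velocity sets it admits a target $\Omega\ne X$ with $\mathscr L_F(\Omega)\subset\Omega$. Our main construction shows that the Kadec–Klee property cannot be dropped, even for a smooth, strictly convex and almost round ball in Hilbert space.

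Section 2 fixes notation and proves two lemmas. The dichotomy is Theorem 3.1, and Section 4 treats dense Lipschitz continuity. The counterexample is Theorem 5.1.

## 2. Notation and preliminary results

Throughout, $X$ is a real Banach space of dimension at least two, with closed unit ball $\mathbb B$. A *target* is a nonempty closed subset of $X$. We always assume that

$$F\text{ is closed, bounded and convex},\qquad \operatorname{int}F\ne\emptyset,\qquad 0\notin F.$$

Put $K:=\mathbb R_+F$ and $\rho(v):=\inf\{t\ge0:v\in tF\}$, so that $T(x)=\inf_{y\in\Omega}\rho(y-x)$. Requiring $t>0$, as in [8, Section 4], changes $T$ only on $\Omega$.

The cone $K\neq X$ is closed and convex. The function $\rho$ is lower semicontinuous and sublinear with domain $K$, and on $K$ it lies between two positive multiples of the norm. If $\rho(v)=1$, then $v\in\operatorname{bd}F$. A functional $\xi$ belongs to $\partial\rho(v)$ if and only if $\xi\le\rho$ and $\xi(v)=\rho(v)$. The inequality $\xi\le\rho$ is equivalent to $\xi\le1$ on $F$.

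Sublinearity gives

$$T(x)\le T(x+h)+\rho(h).\tag{1}$$

In particular, if $e+r\mathbb B\subset F$, then

$$T(x-te)-t\le T(x')\le T(x+te)+t\qquad\text{whenever }\|x'-x\|\le rt.\tag{2}$$

The function $T$ is locally bounded on the open set $A:=\Omega-\operatorname{int}K$. If $T(x+te)<\infty$ for some $t>0$, then $x\in A$. Thus $A=\operatorname{int}\operatorname{dom}T$. We study the set

$$\Sigma(\Omega):=\{x\in A\setminus\Omega: T\text{ is Lipschitz on no neighbourhood of }x\},$$

which is relatively closed in $A\setminus\Omega$. A Borel subset of a separable space is *Gauss null* if every nondegenerate Gaussian measure vanishes on it.

**Definition 2.1.** We say that $\rho$ is

(i) *steep* if $\partial\rho(v)=\emptyset$ for every nonzero $v\in\operatorname{bd}K$;

(ii) *uniformly steep* if $\|\xi_k\|\to\infty$ whenever $\rho(v_k)=1$, $\xi_k\in\partial\rho(v_k)$ and $\operatorname{dist}(v_k,\operatorname{bd}K)\to0$.

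Clearly (ii) implies (i), and compactness gives the converse in finite dimension.

If $F$ has a unique supporting hyperplane at each boundary point, then $\rho$ is steep. Indeed, at a point $v\in\operatorname{bd}K$ with $\rho(v)=1$, one supporting hyperplane of $F$ passes through $0$. A subgradient $\xi$ would give a second one, $\{\xi=1\}$.

We call $(v_k)$ an *optimizing sequence at* $x\in A$ if $v_k=y_k-x_k$, where $y_k\in\Omega$, $x_k\to x$ and $\rho(v_k)-T(x_k)\to0$. The first lemma is a variant of [8, Proposition 3.1].

**Lemma 2.2.** *If $\liminf_k\operatorname{dist}(v_k,\operatorname{bd}K)>0$ for every optimizing sequence at $x\in A$, then $T$ is Lipschitz near $x$.*

**Proof.** There is $\delta>0$ such that $T$ is bounded on $x+\delta\mathbb B$, and such that $y-x'+2\delta\mathbb B\subset K$ whenever $\|x'-x\|\le\delta$, $y\in\Omega$ and $\rho(y-x')\le T(x')+\delta$. These balls lie in a bounded subset of $K$, where $\rho$ is bounded. By convexity, $\rho$ has a common Lipschitz constant $C$ on the concentric balls of radius $\delta$.

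For $x',x''\in x+\frac\delta2\mathbb B$ and $y$ as above, we obtain $T(x'')\le\rho(y-x')+C\|x'-x''\|$. It remains to take the infimum over $y$. $\square$

**Lemma 2.3.** *Let $\rho$ be uniformly steep and let $\rho(v_k)\to\tau\in(0,\infty)$. Suppose that, for some $C,s>0$ and positive $\varepsilon_k\to0$,*

$$\rho(v_k+h)\ge\rho(v_k)-C\|h\|-\varepsilon_k\qquad(\|h\|\le s).$$

*Then $\liminf_k\operatorname{dist}(v_k,\operatorname{bd}K)>0$.*

**Proof.** Apply Ekeland's principle to $g_k:=\rho(v_k+\cdot)+C\|\cdot\|$ on $s\mathbb B$. It gives $h_k$ with $\|h_k\|\le\sqrt{\varepsilon_k}$ and $g_k(h_k)\le g_k(0)$ that minimizes $g_k+\sqrt{\varepsilon_k}\|\cdot-h_k\|$ on $s\mathbb B$. Hence $\tau_k:=\rho(v_k+h_k)\to\tau$.

For large $k$, the point $h_k$ is interior to $s\mathbb B$. The convex sum rule then gives a subgradient of $\rho$ at $v_k+h_k$ of norm at most $C+\sqrt{\varepsilon_k}$. It is also a subgradient at $(v_k+h_k)/\tau_k$. By uniform steepness, no subsequence of these points approaches $\operatorname{bd}K$. $\square$

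Finally, enumerate the rationals as $(q_n)_{n\ge1}$ and put

$$\psi(t):=\sum_{q_n\le t}2^{-n},\qquad \psi_-(t):=\sum_{q_n<t}2^{-n}.$$

The function $\psi$ is increasing and right-continuous, and it jumps at every rational. Its left limit $\psi_-$ is lower semicontinuous.

## 3. Lipschitz continuity almost everywhere

**Theorem 3.1.** *The following assertions hold.*

(i) *If $\rho$ is uniformly steep, then for every target, $\Sigma(\Omega)$ meets each line with direction in $\operatorname{int}K$ in a Lebesgue null set. In particular, it is nowhere dense.*

(ii) *If $\rho$ is not uniformly steep, then for every nonempty compact $Q\subset X$ there is a bounded target with $Q\subset\Sigma(\Omega)$, such that every point of $Q$ is a limit of discontinuity points of $T$.*

(iii) *If $X$ is separable, then $\Sigma(\Omega)$ is Gauss null for every target if and only if $\rho$ is uniformly steep.*

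**Proof.** (i) After rescaling, we may assume that the direction $e$ satisfies $e+r\mathbb B\subset F$ for some $r>0$. By (1), the function $t\mapsto T(x+te)+t$ is nondecreasing, so it is differentiable almost everywhere where it is finite. It therefore suffices to show that $x\notin\Sigma(\Omega)$ whenever $x\in A\setminus\Omega$ and this function is differentiable at $0$.

As for cone-monotone functions [2], the inequalities (2) give a constant $C$ with

$$|T(x')-T(x)|\le C\|x'-x\|\qquad\text{for }x'\text{ near }x.$$

Let $v_k=y_k-x_k$ be optimizing at $x$. Then $\rho(v_k)\to T(x)>0$. For large $k$ and all $h$ in a fixed small ball,

$$\rho(v_k+h)\ge T(x_k-h)\ge T(x)-C\|x_k-x\|-C\|h\|.$$

Lemmas 2.3 and 2.2 show that $T$ is Lipschitz near $x$.

(ii) Fix $e+r\mathbb B\subset F$. There are $v_k$ with $\rho(v_k)=1$ and $\operatorname{dist}(v_k,\operatorname{bd}K)\to0$, and a bounded sequence $\xi_k\in\partial\rho(v_k)$. Supporting $K$ at boundary points close to $v_k$, we obtain $\nu_k\in X^*$ with

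$$\nu_k\ge0\text{ on }K,\qquad \nu_k(e)=1,\qquad\|\nu_k\|\le1/r,\qquad\nu_k(v_k)\to0.\tag{3}$$

Put $Q':=Q+[-1,1]e$. By the Arzelà–Ascoli theorem, we may assume that $(\xi_k)$ and $(\nu_k)$ converge uniformly on $Q'$. The limits are restrictions of weak* cluster points $\xi$ and $\nu$, and $\nu(e)=1$.

Let $c:=1+\max_{Q'}|\xi|$. After discarding finitely many indices, choose $\varepsilon_k\in(0,1]$ tending to $0$ with

$$2\max_{Q'}|\xi_k-\xi|\le\varepsilon_k,\qquad 2\max_{Q'}|\nu_k-\nu|+(2c+1)\nu_k(v_k)\le\varepsilon_k.$$

For $x\in Q'$, define

$$\varphi(x):=c-\xi(x)+\psi(\nu(x)),\qquad \tau_k(x):=c-\xi(x)+\psi(\nu(x)+\varepsilon_k)+\varepsilon_k.$$

Then $1\le\tau_k\le2c+1$ and $\tau_k\to\varphi$ pointwise. Let $\Omega$ be the closure of the bounded set

$$\Omega_0:=\{x+\tau_k(x)v_k:x\in Q',\ k\in\mathbb N\}.$$

Since $T\le\tau_k$ on $Q'$ for every $k$, we have $T\le\varphi$ on $Q'$.

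For a lower bound, take $y'=x+\tau_k(x)v_k\in\Omega_0$ and $x'\in Q'$. If $y'-x'\in K$, then $\nu_k(y'-x')\ge0$, which gives $\nu(x')\le\nu(x)+\varepsilon_k$. Consequently,

$$\rho(y'-x')\ge\xi_k(y'-x')\ge\tau_k(x)+\xi(x-x')-\varepsilon_k\ge\varphi(x').$$

The inequality $\rho(y'-x')\ge\varphi(x')$ is trivial if $y'-x'\notin K$.

Now let $x\in Q+(-1,1)e$ and $y\in\Omega$. For small $t>0$, choose $y'\in\Omega_0$ with $\|y'-y\|\le rt$. Then

$$\varphi(x-te)\le\rho(y'-x+te)\le\rho(y-x)+t.$$

Letting $t\downarrow0$, we conclude that

$$\psi_-(\nu(x))\le T(x)-c+\xi(x)\le\psi(\nu(x))\qquad\text{on }Q+(-1,1)e.$$

Thus $1\le T<\infty$ on this set, so $Q\subset A\setminus\Omega$. For $x\in Q$, the function $t\mapsto T(x+te)$ jumps at every $t\in(-1,1)$ for which $\nu(x)+t$ is rational. This proves (ii).

(iii) Let $\mu$ be a nondegenerate Gaussian measure. Its Cameron–Martin space is dense, so it contains some $e\in\operatorname{int}K$. If $\rho$ is uniformly steep, then (i) and Fubini's theorem give $\mu(\Sigma(\Omega)-te)=0$ for almost every $t$. Quasi-invariance yields $\mu(\Sigma(\Omega))=0$. If $\rho$ is not uniformly steep, apply (ii) to a compact set of positive measure. $\square$

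For balls we use Šmulyan's criterion [7, Theorem II.6.7]. It states that the norm is uniformly Gâteaux differentiable if and only if $x_k^*-y_k^*\to0$ weak* for all unit functionals with $\|x_k^*+y_k^*\|\to2$.

**Corollary 3.2.** *The norm of $X$ is uniformly Gâteaux differentiable if and only if the Minkowski functional of $w+\mathbb B$ is uniformly steep whenever $\|w\|>1$. For separable $X$, this holds if and only if $\Sigma(\Omega)$ is Gauss null for all such $w$ and all targets.*

**Proof.** Suppose uniform steepness fails for $F=w+\mathbb B$. Take $v_k=w+b_k$, $\xi_k$ and $\nu_k$ as in the proof of Theorem 3.1(ii). Put $x_k^*:=\xi_k/\|\xi_k\|$ and $y_k^*:=-\nu_k/\|\nu_k\|$.

Since $\xi_k$ attains its maximum $1$ over $F$ at $v_k$, we have $x_k^*(b_k)=1$ and $x_k^*(w)=-1+1/\|\xi_k\|$. By (3), $y_k^*(w)\le-1$ and $y_k^*(v_k)\to0$, so $y_k^*(b_k)\to1$. Hence $\|x_k^*+y_k^*\|\to2$, whereas $(x_k^*-y_k^*)(w)\ge1/\|\xi_k\|$ stays away from $0$. So Šmulyan's criterion fails.

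Conversely, suppose the criterion fails. After passing to a subsequence, there are unit functionals $x_k^*,y_k^*$, vectors $b_k\in\mathbb B$ and $h\in X$ with

$$x_k^*(b_k)\to1,\quad y_k^*(b_k)\to1,\quad x_k^*(h)\to a,\quad y_k^*(h)\to a'\ne a.$$

Exchanging the two sequences and changing the sign of $h$ if necessary, we may assume $a'<\min\{0,a\}$. Choose $\lambda>0$ with $\lambda a'<-1<\lambda a$. Put $w:=\lambda h$, so that $\|w\|>1$, and let $v_k:=w+b_k\in F:=w+\mathbb B$.

For large $k$, some convex combination $z_k^*$ of $x_k^*$ and $y_k^*$ satisfies $z_k^*(w)=-1$. Then $z_k^*\le0$ on $K$ and $z_k^*(v_k)\to0$, so $\operatorname{dist}(v_k,\operatorname{bd}K)\to0$.

The functionals $\xi_k:=x_k^*/(1+x_k^*(w))$ are bounded for large $k$, with $\xi_k\le\rho$ and $\xi_k(v_k)\to1$. Since $\rho(v_k)\le1$, the inequality of Lemma 2.3 holds with $\rho(v_k)\to1$. That lemma shows that $\rho$ is not uniformly steep.

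The last assertion follows from Theorem 3.1(iii). $\square$

## 4. Lipschitz continuity on a dense open set

**Proposition 4.1.** *If $\rho$ is not steep, there is a target $\Omega\ne X$ for which $T$ is finite everywhere and discontinuous on a dense subset of $X\setminus\Omega$. This applies whenever $\rho$ is Lipschitz on its domain.*

**Proof.** Take $v\in\operatorname{bd}K$ with $\rho(v)=1$ and $\xi\in\partial\rho(v)$. Take a nonzero functional $\nu$ with $\nu\ge0$ on $K$ and $\nu(v)=0$. The set

$$\Omega:=\{y:\xi(y)\ge\psi_-(\nu(y))\}$$

is closed. If $y\in\Omega\cap(x+K)$, then

$$\rho(y-x)\ge\xi(y)-\xi(x)\ge\psi_-(\nu(x))-\xi(x).$$

For $x\notin\Omega$, motion in the direction $v$ achieves equality. Thus $T=(\psi_-\circ\nu-\xi)^+$, which has the stated properties.

Suppose now that $\rho$ is $C$-Lipschitz on $K$. Since $\dim X\ge2$, there is a nonzero $v\in\operatorname{bd}K$. It minimizes $\rho+C\|\cdot-v\|$, so $\partial\rho(v)\neq\emptyset$. $\square$

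In the Lipschitz case, [8, Proposition 4.16] therefore forces $\mathscr L_F(\Omega)\subset\Omega$ for this target. No other choice of the set in that proposition could include a point outside $\Omega$.

We say that $F$ has the *Kadec–Klee property* if every sequence in $\operatorname{bd}F$ converging weakly to a point of $\operatorname{bd}F$ converges in norm. The next proof adapts the argument of Borwein and Fitzpatrick [3] for Lau's theorem on nearest points [9].

**Theorem 4.2.** *Let $X$ be reflexive and let $F$ have the Kadec–Klee property. Then $\Sigma(\Omega)$ is nowhere dense for every target if and only if $\rho$ is steep.*

**Proof.** Necessity is Proposition 4.1. For sufficiency, let $\bar T$ be the lower semicontinuous envelope of $T$. It satisfies (1), and it is finite and positive on $A\setminus\Omega$. On a reflexive space, a lower semicontinuous function has Fréchet subgradients on a dense subset of its domain [4]. It therefore suffices to prove that $T$ is Lipschitz near each $x\in A\setminus\Omega$ where $\bar T$ has a Fréchet subgradient $-\xi$. By (1), $\xi\le\rho$. Put $\tau:=\bar T(x)$.

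Consider any sequence $v_k=y_k-x_k$ with $y_k\in\Omega$, $x_k\to x$ and $\rho(v_k)\to\tau$. It is bounded, and for $0<t<1$,

$$(1-t)\rho(v_k)\ge\bar T(x_k+tv_k)\ge\tau-\xi(x_k-x+tv_k)-o(\|x_k-x+tv_k\|).$$

Letting $k\to\infty$ and then $t\downarrow0$ gives $\liminf_k\xi(v_k)\ge\tau$. Hence a subsequence of $v_k/\rho(v_k)\in\operatorname{bd}F$ converges weakly to some $u\in F$ with $\xi(u)=1$. Then $\rho(u)=1$ and $\xi\in\partial\rho(u)$. The convergence holds in norm by the Kadec–Klee property, and $u\in\operatorname{int}K$ by steepness.

At least one such sequence exists, by the definition of $\bar T$. Its limit gives $x+\tau u\in\Omega$. Since $\rho$ is continuous at $\tau u$, we get $\limsup_{x'\to x}T(x')\le\tau$ and $T(x)=\tau$, so $T$ is continuous at $x$. The preceding paragraph now applies to every subsequence of every optimizing sequence at $x$, and Lemma 2.2 finishes the proof. $\square$

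## 5. A smooth counterexample in Hilbert space

For a translate of the usual ball of $\ell_2$, the set $\Sigma(\Omega)$ is always nowhere dense and Gauss null. A small smooth change of the ball destroys both properties.

**Theorem 5.1.** *Let $(X,|\cdot|)$ be a separable infinite-dimensional Hilbert space and let $\varepsilon>0$. There are a norm $\|\cdot\|$ with unit ball $\mathbb B$, a vector $w$ with $\|w\|>1$, and a target $\Omega\ne X$ such that:*

(i) *$\|\cdot\|$ is strictly convex and $C^1$ away from $0$, and $(1-\varepsilon)|\cdot|\le\|\cdot\|\le(1+\varepsilon)|\cdot|$;*

(ii) *for $F=w+\mathbb B$, the minimal time $T(x)$ is finite and attained at every $x\in X$;*

(iii) *$T$ is discontinuous on a dense subset of $X\setminus\Omega$. In particular, $\Sigma(\Omega)=X\setminus\Omega$.*

The target will be a half-space with countably many small bumps, each built from a long chain of nested steps in new coordinates. Using a step requires velocity in its coordinate, and every completed step slows the advance of the front. At a first arrival the total slowdown is bounded, which keeps the required velocity in $\ell_2$. A complete chain would reverse the front, and this forces the jumps.

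### The norm

Split $\mathbb N$ into consecutive blocks $I_1,I_2,\dots$ with $4^k$ elements in $I_k$. Put $\delta_j:=2^{-k}$ for $j\in I_k$, so that $\sum_{j\in I_k}\delta_j^2=1$. Define

$$\eta_1:=\tfrac14,\qquad\omega_j:=\frac{\eta_j}{4j},\qquad\sigma_j:=\frac{\omega_j}{16},\qquad\eta_{j+1}:=\frac{\sigma_j\delta_j}{4}.$$

Then $\omega_j\le\eta_j\le\delta_j^2$ and $\sum_j\eta_j\le\frac12$.

Let $\ell_j$ be the even, strictly convex $C^1$ function on $\mathbb R$ given by $\ell_j(0)=0$ and

$$\ell_j'(\theta)=\omega_j\theta+\delta_j\min\{1,(\theta-\delta_j)^+/\omega_j\}\qquad(\theta\ge0).$$

Its derivative is $(2\delta_j/\omega_j)$-Lipschitz, and

$$\ell_j'\ge\delta_j\text{ on }[\delta_j+\omega_j,\infty),\qquad\ell_j(3\delta_j)\ge\eta_j,\qquad\ell_j(\delta_j+2\omega_j)\le2\omega_j.\tag{4}$$

Fix $0<\lambda<\frac16$ and put $\kappa:=\lambda^3$. Represent $X$ as the space of triples $x=(h,s,y)$, where $h,s\in\mathbb R$ and $y$ is square-summable, with

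$$|x|^2=h^2+16s^2+\lambda^2\sum_j y_j^2.$$

Set $z_j(x):=y_j+\delta_js$. On the slab $S:=\{|s|<\frac12\}$, set

$$L(x):=\sum_j\ell_j(z_j(x)).$$

**Lemma 5.2.** *The function $L$ is convex and $C^1$ on $S$, and $s^2+L(x)\le3\lambda^{-2}|x|^2$ there.*

**Proof.** Write $\ell_j(z_j(x))=\frac12\omega_jz_j(x)^2+g_j(x)$. The first terms sum to a continuous quadratic form bounded by $s^2+\sum_j y_j^2$. The function $g_j$ and its derivative vanish unless $|z_j(x)|>\delta_j$. In that case $\delta_j\le2|y_j|$, because $x\in S$. Hence

$$0\le g_j\le2y_j^2,\qquad|\partial_{y_j}g_j|\le2|y_j|,\qquad|\partial_sg_j|\le4y_j^2.$$

This gives the stated bound. It also shows that $\sum_j g_j$ and the series of its derivatives converge uniformly on compact subsets of $S$. The sum therefore has a norm-continuous Gâteaux derivative, so it is $C^1$. $\square$

Let $\alpha(h):=h^2+\frac14$ for $|h|\le\frac12$, and $\alpha(h):=|h|$ otherwise. This function is convex and $C^1$, and $\alpha(h)\ge|h|$. Define

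$$M(x):=\alpha(h)+\kappa\big(s^2+L(x)\big)+\lambda^{-2}\big((|x|-1-5\lambda)^+\big)^2,\qquad\mathbb B:=\{x\in S:M(x)\le1\}.$$

**Proof of Theorem 5.1(i).** By Lemma 5.2,

$$\{|x|\le1-3\lambda\}\subset\mathbb B\subset\{|x|\le1+6\lambda\}\subset S.$$

Since $M$ is even, convex and continuous, $\mathbb B$ is the unit ball of a norm. This norm satisfies the required inequalities when $\lambda$ is small. On $\{M=1\}$ we have $M'(x)x\ge M(x)-M(0)=\frac34$, so the implicit function theorem shows that the norm is $C^1$ away from $0$.

On a segment in $\{M=1\}$, every convex summand of $M$ is affine. Hence $s$ and all $z_j$ are constant, and so is $y$. Since $M$ is strictly increasing in $|h|$, the segment is a point. $\square$

### The target

Put $w:=(1-\kappa,8,0)$. Then $w\notin S$, so $\|w\|>1$. Fix a real sequence $(c_k)$ that has every real number as a cluster point. For $t>0$, let

$$m_j(t,\theta):=t\,\ell_j(\theta^+/t).$$

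This function is $C^1$ and sublinear in $(t,\theta)$.

Let $t\ge1$ and $x\in X$. For $j\in I_k$, write $\zeta_j(x):=z_j(x)-\delta_jc_k$. Define $U_j(t,x)$ by downward induction within $I_k$:

$$U_j:=\min\Big\{0,\ \ m_j(t,\zeta_j)-\eta_j,\ \ m_j(t,\zeta_j-\sigma_j)+\tfrac12\sigma_j\delta_j-\eta_j+\widetilde U_j\Big\}.\tag{5}$$

Here $\widetilde U_j:=U_{j+1}$ if $j+1\in I_k$, and $\widetilde U_j:=0$ otherwise. By induction,

$$-\eta_j\le U_j\le0,\qquad-\tfrac14\sigma_j\delta_j\le\widetilde U_j\le0.\tag{6}$$

Put $u_k:=U_{\min I_k}$ and $u:=\sum_ku_k$. The series converges uniformly, so $u$ is continuous, and $-\frac12\le u\le0$. The target is

$$\Omega:=\{x=(h,s,y):h+\kappa u(1,x)\le0\}.$$

Unfolding (5) expresses $u_k$ as the minimum of finitely many *branches*. A branch of *depth* $n$ selects the third entry at the first $n$ indices of $I_k$. If $n<4^k$, it then selects the first or second entry and stops. Thus it has the form

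$$\beta(t,x)=\text{const}+\sum_{j\in J}m_j(t,z_j(x)-a_j),\qquad J\subset I_k,\quad\#J\le n+1,$$

with constants $a_j$. The branch is *active* at $(t,x)$ if $\beta(t,x)=u_k(t,x)$. In that case, each of its selections attains the corresponding minimum in (5).

The *velocity* of the branch at $(t,x)$ is given by $v_j:=(z_j(x)-a_j)^+/t$ for $j\in J$, and $v_j:=0$ for $j\in I_k\setminus J$. Since $z_j(w)=8\delta_j$,

$$\dot\beta:=\frac{d}{d\tau}\Big|_{\tau=0}\beta(t+\tau,x+\tau w)=\sum_{j\in J}\Big(\ell_j(v_j)+(8\delta_j-v_j)\ell_j'(v_j)\Big).\tag{7}$$

**Lemma 5.3.** *Let $t\ge1$.*

(i) *An active branch of $u_k$ of depth $n$ satisfies*

$$\ell_j(v_j)\le\eta_j,\qquad 0\le v_j\le3\delta_j\quad(j\in I_k),\qquad\dot\beta\ge\tfrac58\,n\,4^{-k}.$$

(ii) *If $t\le k$ and $\zeta_j(x)=\sigma_j+t(\delta_j+\omega_j)$ for all $j\in I_k$, then the branch of depth $4^k$ is active at $(t,x)$ and satisfies $\dot\beta\ge5$.*

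**Proof.** (i) For $j\in J$, the selected entry in (5) is at most $0$. By (6), this gives $t\ell_j(v_j)\le\eta_j$. Hence $v_j\le3\delta_j$ by (4), and the $j$th term of (7) is at least $5\delta_j\ell_j'(v_j)\ge0$.

If the third entry is selected at $j$, comparison with the second gives

$$m_j(t,\zeta_j)-m_j(t,\zeta_j-\sigma_j)\ge\tfrac14\sigma_j\delta_j.$$

By convexity, $\ell_j'(\zeta_j^+/t)\ge\delta_j/4$. Since $|v_j-\zeta_j^+/t|\le\sigma_j$, it follows that

$$\ell_j'(v_j)\ge\frac{\delta_j}4-\frac{2\delta_j\sigma_j}{\omega_j}=\frac{\delta_j}8.$$

Each of these $n$ indices therefore contributes at least $\frac58\delta_j^2$ to (7).

(ii) By (4), $m_j(t,\zeta_j)-m_j(t,\zeta_j-\sigma_j)\ge\sigma_j\delta_j$. So the third entry in (5) is smaller than the second. Since $t\le k\le j$, the second is at most $2t\omega_j-\eta_j<0$. Thus the third entry is minimal at every index. Finally, $v_j=\delta_j+\omega_j$, so (4) and (7) give $\dot\beta\ge5\sum_{j\in I_k}\delta_j^2=5$. $\square$

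**Proof of Theorem 5.1(ii).** Fix $x=(h,s,y)\notin\Omega$ and put

$$G_x(\tau):=h-\kappa\tau+\kappa u(1+\tau,x+\tau w)\qquad(\tau\ge0).$$

This function is continuous, is positive at $0$, and tends to $-\infty$. We show that $T(x)$ is its first zero.

Let $\tau>0$, $b\in\mathbb B$ and $p:=x+\tau(w+b)$. Sublinearity of $m_j$ and evenness of $\ell_j$ give

$$m_j(1+\tau,\theta)\le m_j(1,\theta+\tau z_j(b))+\tau\ell_j(z_j(b)).$$

Applying this to each branch, minimizing, and summing over the blocks, we obtain

$$u(1+\tau,x+\tau w)\le u(1,p)+\tau L(b).$$

Since $M(b)\le1$, the first coordinate of $b$ is at least $-1+\kappa L(b)$. So the first coordinate $h_p$ of $p$ satisfies $h_p+\kappa u(1,p)\ge G_x(\tau)$. The target therefore cannot be reached before the first zero of $G_x$.

Now let $\tau$ be that zero. For each $k$, choose any branch $\beta_k$ of $u_k$ active at $(1+\tau,x+\tau w)$, and let $n_k$ be its depth. We claim that

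$$\sum_k\dot\beta_k\le1.\tag{8}$$

Along the ray $\tau'\mapsto(1+\tau',x+\tau'w)$, each $u_k$ is a minimum of finitely many $C^1$ functions. The active ones have nonnegative derivatives by Lemma 5.3(i), so $u_k$ is nondecreasing along the ray. For $0\le\tau'<\tau$ and every $N$, it follows that

$$0<\frac{G_x(\tau')-G_x(\tau)}\kappa\le\tau-\tau'+\sum_{k\le N}\big(\beta_k(1+\tau',x+\tau'w)-\beta_k(1+\tau,x+\tau w)\big).$$

Dividing by $\tau-\tau'$, letting $\tau'\uparrow\tau$ and then $N\to\infty$ proves (8).

Assemble the velocities of the branches $\beta_k$ into one sequence $v$. By (8) and Lemma 5.3(i),

$$\sum_jv_j^2\le9\sum_k(n_k+1)4^{-k}\le9\Big(\frac85+\frac13\Big)<25,\qquad\Lambda:=\sum_j\ell_j(v_j)\le\frac12.$$

Thus $b:=(-1+\kappa\Lambda,0,-v)$ belongs to $X$ and satisfies $|b|\le1+5\lambda$. Hence $M(b)=1$, so $b\in\mathbb B$.

Put $p:=x+\tau(w+b)$. Every index occurring in one of the chosen branches satisfies $(z_j(p)-a_j)^+=v_j$. Therefore

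$$u(1,p)\le\sum_k\beta_k(1,p)=u(1+\tau,x+\tau w)-\tau\Lambda.$$

Since $h_p=h-\kappa\tau+\kappa\tau\Lambda$, we get $h_p+\kappa u(1,p)\le G_x(\tau)=0$. So $p\in\Omega$, and $T(x)=\tau$ is attained. $\square$

**Proof of Theorem 5.1(iii).** Suppose that $T$ is continuous on an open ball $V\subset X\setminus\Omega$ with centre $x=(h,s,y)$. Put $\tau:=T(x)$ and $t:=1+\tau$. Obtain $x_k$ from $x$ by replacing $y_j$, for $j\in I_k$, with

$$\sigma_j+t\omega_j+\delta_j(t+c_k-s-8\tau).$$

For $k\ge t$, the point $(t,x_k+\tau w)$ satisfies the hypothesis of Lemma 5.3(ii). Pass to a subsequence along which $c_k\to s+8\tau-t$. Since $\sum_{j\in I_k}\delta_j^2=1$, we then have $x_k\to x$.

Let $e_0:=(1,0,0)$ and choose $\gamma>0$ with $x\pm\gamma e_0\in V$. Since $G_{x\pm\gamma e_0}=G_x\pm\gamma$,

$$T(x-\gamma e_0)<\tau<T(x+\gamma e_0).$$

For large $k$, the points $x_k\pm\gamma e_0$ lie in $V$ and satisfy the same inequalities. By the intermediate value theorem, some point $x'$ of the segment between them has $T(x')=\tau$.

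Branches do not depend on the first coordinate. Hence a branch with $\dot\beta\ge5$ is active at $(1+\tau,x'+\tau w)$. This contradicts (8) at $x'$, since all terms of that sum are nonnegative. $\square$

**Remark 5.4.** By Corollary 3.2, the norm just constructed is not uniformly Gâteaux differentiable. Neither is $\|\cdot\|+|\cdot|$, whose symmetric second differences are at least as large. This sum is $C^1$ away from $0$ and has the Kadec–Klee property. For a suitable translate of its ball, Theorems 4.2 and 3.1 show that $\Sigma(\Omega)$ is always nowhere dense, yet can contain any prescribed compact set. So the measure and category problems have different answers even for smooth balls in Hilbert space. We do not obtain an exact criterion for the category problem without the assumptions of Theorem 4.2.
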